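\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{que}{Question}
\theoremstyle{definition}
\newtheorem{defn}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\La}{\varLambda}
\newcommand{\I}{\mathcal{I}}
\newcommand{\jsr}{\hat{\rho}}
\newcommand{\per}{\rho_{\mathrm{per}}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Periodic Gel'fand-type formulae and a closing criterion for linear constrained switching systems}
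\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\La$ be a subshift over a finite alphabet, regarded as a set of admissible switching signals. We give a combinatorial property of $\La$ that is necessary and sufficient for its periodic signals to determine the constrained joint spectral radius of every family of compact Hilbert-space operators. The property is also equivalent to a dimension-free form of this statement for matrices with prescribed decay of singular values, and to the periodic approximation of finite top Lyapunov exponents of H\"older cocycles of compact operators. A companion property characterizes continuity of the radius on compact operators. For matrices, periodic signals determine the radius under every context-free constraint, and under specification if the matrices are invertible. If small perturbations are allowed, they do so for all matrices exactly when every ergodic measure is a limit of periodic measures. Density of periodic signals is not enough, which answers a question of X.~Dai in the negative.
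\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

We ask for which switching constraints the growth of a linear switched system can be read from its admissible periodic signals.

\subsection{The periodic Gel'fand-type formula}

Let $\I$ be a finite alphabet with $\kappa$ letters, and let $\theta$ be the shift on $\I^{\mathbb N}$. A \emph{constraint} is a nonempty compact set $\La\subset\I^{\mathbb N}$ with $\theta\La\subset\La$. Its elements are \emph{signals}, and their prefixes are the \emph{admissible} words. A \emph{factor} of a word is a block of consecutive letters; factors of admissible words are admissible.

Let $\bS=(S_i)_{i\in\I}$ be a family of complex matrices, or of compact operators on $\ell^2$. All norms are Hilbert norms or the induced operator norms. For $w=i_1\cdots i_n$ write $|w|=n$ and $S_w=S_{i_n}\cdots S_{i_1}$. The constrained joint spectral radius is
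\[
\jsr(\bS)=\lim_{n\to\infty}\max\{\|S_w\|^{1/n}: w\text{ admissible},\ |w|=n\},
\]
where we suppress $\La$ from the notation. The limit is an infimum, so $\jsr$ is upper semicontinuous in $\bS$.

Dai~\cite{Dai} proved that for matrices the norm here may be replaced by the spectral radius $\rho$, if $\lim$ is replaced by $\limsup$. His proof rests on a theorem of Morris~\cite{Mor}, which also covers compact operators. Dai pointed out that the numbers $\rho(S_w)^{1/|w|}$ need not be lower bounds for $\jsr(\bS)$. Thus his formula, unlike that of Berger and Wang~\cite{BW}, gives neither a certificate of instability nor the continuity of $\jsr$.

Periodic signals do give lower bounds. Call a nonempty word $w$ \emph{$\La$-periodic} if $w^\infty=www\cdots\in\La$, and put
\[
\rho_N(\bS)=\max\{\rho(S_w)^{1/|w|}: w\text{ is $\La$-periodic},\ |w|\le N\},\qquad
\per(\bS)=\sup_N\rho_N(\bS),
\]
with $\max\varnothing=0$. Then $\per\le\jsr$. By the \emph{periodic formula} we mean the equality
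\begin{equation}\label{P}
\jsr(\bS)=\per(\bS).
\end{equation}
Question~1 of~\cite{Dai} asks whether density of the periodic signals in $\La$ implies, for matrices, that
\begin{equation}\label{Q}
\per(\bS)=\limsup_{n\to\infty}\max\{\|S_w\|^{1/n}: w\text{ is $\La$-periodic},\ |w|=n\}.
\end{equation}
The right side lies between $\per$ and $\jsr$, so \eqref{P} implies \eqref{Q}.

Without constraints, \eqref{P} is due to Berger and Wang~\cite{BW} for matrices and to Shulman and Turovskii~\cite{ST} for compact operators. For matrices it extends to constraints given by finite automata; see \cite{Koz,PEDJ,XA}. Kalinin~\cite{Kal} approximated Lyapunov exponents by periodic ones in systems where every almost closed orbit segment is exponentially shadowed by a periodic orbit. See also \cite{Dai11}, and \cite{BD} for operators. Gelfert and Kwietniak~\cite{GK} gave weaker closing conditions that suffice for approximating ergodic measures. All these hypotheses are sufficient ones. The first property below turns out to be necessary as well.

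\begin{defn}
Let $M$ be a semigroup of nonempty words under concatenation. We say that $M$ \emph{parses} $\La$ if some signal in $\La$ can be written as
\[
w_1w_2w_3\cdots,\qquad w_k\in M,\qquad \liminf_{k\to\infty}\frac{|w_1\cdots w_k|}{k}<\infty .
\]
The constraint $\La$ has the \emph{closing property} if every semigroup that parses $\La$ contains a $\La$-periodic word. It has the \emph{bounded factorization property} if, for every semigroup $M$ that parses $\La$, some signal in $\La$ is a product of words from $M$ of bounded length.
\end{defn}

A \emph{H\"older cocycle} is a map $A$ from $\La$ to operators for which there are $c,\alpha>0$ such that $\|A(x)-A(y)\|\le ce^{-\alpha k}$ whenever $x$ and $y$ share their first $k$ letters. Put $A^n(x)=A(\theta^{n-1}x)\cdots A(x)$. The top Lyapunov exponent of an invariant probability measure $\mu$ is $\lambda(A,\mu)=\inf_n\frac1n\int\log\|A^n\|\,d\mu$. A family $\bS$ defines the cocycle $A(x)=S_{x_1}$.

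\begin{thmA}[Closing criterion]
For a constraint $\La$ over a finite alphabet, the following are equivalent.
\begin{description}
\item[(a)] $\La$ has the closing property.
\item[(b)] The periodic formula holds for every family of compact operators on $\ell^2$.
\item[(c)] For every positive sequence $a_k\to0$ and every $\eps>0$ there is $N$ such that $\jsr(\bS)\le\rho_N(\bS)+\eps$ for all families of matrices, of all sizes, whose singular values satisfy $\sigma_k(S_i)\le a_k$ for all $i$ and $k$.
\item[(d)] For every H\"older cocycle $A$ of compact operators on $\ell^2$ and every ergodic $\mu$ on $\La$ with $\lambda(A,\mu)>-\infty$, there are periodic measures $\nu_k$ on $\La$ with $\nu_k\to\mu$ weakly and $\lambda(A,\nu_k)\to\lambda(A,\mu)$.
\end{description}
If \textup{(a)} fails, there is a family of compact operators with $\per(\bS)=0<\jsr(\bS)$.
\end{thmA}

\begin{thmB}[Continuity criterion]
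The function $\jsr$ is norm continuous on families of compact operators on $\ell^2$ if and only if $\La$ has the bounded factorization property.
\end{thmB}

The closing property holds far beyond finite automata. For $y\in\La$, let $\Pre(y)$ be the set of words $u$, possibly empty, with $uy\in\La$.

\begin{prop}\label{anti}
If the sets $\Pre(y)$, $y\in\La$, contain no infinite antichain for inclusion, then $\La$ has the closing property.
\end{prop}

A sofic shift has finitely many such sets. In a $\beta$-shift they form a chain, since $\Pre(y)$ shrinks as $y$ grows lexicographically. They also form a chain for a \emph{budget constraint}
\[
\{x: f(x_k)+\cdots+f(x_l)\le b\text{ for all }k\le l\},\qquad f\colon\I\to\mathbb R,
\]
since $\Pre(y)$ shrinks as $\sup_{n\ge0}\sum_{k\le n}f(y_k)$ grows. So Theorem~A applies to all these constraints, and to their nonempty intersections with sofic shifts.

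\subsection{Criteria for matrices}

In finite dimension there is a second exact criterion if the matrices are uncertain. For $\delta>0$ let $\per^\delta(\bS)$ be the supremum of
\[
\rho\big((S_{i_n}+E_n)\cdots(S_{i_1}+E_1)\big)^{1/n}
\]
over all $\La$-periodic words $i_1\cdots i_n$ and all complex matrices with $\|E_k\|\le\delta$. It is $0$ if there are no such words.

\begin{thmC}[Perturbed formula]
The equality $\jsr(\bS)=\lim_{\delta\to0}\per^\delta(\bS)$ holds for all families of matrices, of all sizes, if and only if every ergodic measure on $\La$ is a weak limit of periodic measures on $\La$.
\end{thmC}

For matrices, the unperturbed formula can hold without the closing property. We need three notions.
\begin{itemize}
\item A set $\mathcal P$ of words \emph{pumps} a language $F$ if for every $N$ there is $\delta>0$ such that every sufficiently long $w\in F$ has a factor $u_1\cdots u_N$ with $|u_k|\ge\delta|w|$ and $u_k\cdots u_l\in\mathcal P$ for all $k\le l$.
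\item A constraint is \emph{context-free} if, for some infinite context-free language $L$, it consists of the sequences all of whose prefixes are factors of words in $L$. Such constraints describe switching governed by a controller with a stack.
\item A constraint has \emph{specification} if there is $g$ such that for all admissible $u,v$ some word $ucv$ with $|c|\le g$ is admissible.
\end{itemize}

\begin{thmD}
The periodic formula holds for a family $\bS$ of matrices in each of these cases.
\begin{description}
\item[(i)] The $\La$-periodic words pump the admissible words.
\item[(ii)] $\La$ is context-free. In this case, for matrices with Gaussian rational entries, an algorithm computes $\jsr(\bS)$ to any given accuracy from $\bS$ and a grammar for $L$.
\item[(iii)] $\La$ has specification and all $S_i$ are invertible.
\end{description}
\end{thmD}

By \cite[Lemmas~3.2 and~3.3]{Dai}, the matrix products along every signal in $\La$ tend to zero if and only if $\jsr(\bS)<1$. Hence, whenever \eqref{P} holds, this stability is equivalent to the existence of $\gamma<1$ with $\rho(S_w)\le\gamma^{|w|}$ for all $\La$-periodic $w$.

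The next three examples separate the conditions above.

\begin{example}[A binary counter]\label{dyck}
The Dyck shift is the context-free constraint given by the balanced words in two kinds of brackets. Write $p_0,p_1$ for the opening brackets and $q_0,q_1$ for the matching closing ones. Let $M$ be generated by the words
\[
J_a=q_1^{\,a}\,q_0\,p_1\,p_0^{\,a}\qquad(a\ge0).
\]
If the stack holds the binary digits of $n-1$, then $J_{v(n)}$ turns them into those of $n$, where $v$ is the $2$-adic valuation. So $J_{v(1)}J_{v(2)}\cdots$ is a signal. Its blocks have mean length $4$, so $M$ parses the Dyck shift.

No signal is a product of words $J_a$ with $a$ bounded. Indeed, such a product contains a factor $J_auJ_a$, where $u$ is a product of words $J_b$ with $b<a$. The first $J_a$ leaves $p_1$ at depth $a+1$ of the stack, $u$ does not touch it, and the second $J_a$ closes it with $q_0$.

Thus on the Dyck shift \eqref{P} holds for all matrices, but not uniformly in the sense of Theorem~A(c). On compact operators it fails, and $\jsr$ is discontinuous.
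\end{example}

\begin{example}[Dense periodic signals]\label{dense}
We use diagonal and antidiagonal matrices, as Walters did in~\cite{Wal}:
\[
S_0=S_1=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad
S_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
Let $t_m$ be the prefix of length $m$ of the Thue--Morse sequence on $\{0,1\}$, which contains no cube. Define words on $\{0,1,2\}$ by $w_1=2$ and
\[
w_{k+1}=t_m\,2^{e}\,t_k\,w_1^k\,t_k\,w_2^k\,t_k\cdots w_k^k\,t_k .
\]
Here $e\in\{0,1\}$ makes the number of letters $2$ odd, and $m\ge k$ is so large that $m\ge(1-1/k)|w_{k+1}|$. Let $\La$ consist of the sequences whose prefixes are all factors of words $w_k$. Every $w_j$ is $\La$-periodic and occurs in all later $w_k$. So $\La$ is transitive and its periodic signals are dense.

We claim that every periodic signal is a shift of some $w_j^\infty$. Suppose that $q^\infty$ is not such a shift. Then the maximal length $\ell_j$ of a common factor of $q^\infty$ and $w_j^\infty$ is finite. Put $c=3|q|$. We show by induction on $k$ that a common factor $z$ of $q^\infty$ and $w_k$ satisfies $|z|\le2c+\max_{j\le c}\ell_j$, whence $q^\infty\notin\La$.

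This is clear for $k\le c$. Let $z$ occur in $w_{k+1}$ with $k\ge c$. It meets each displayed Thue--Morse block in fewer than $c$ letters, so it meets at most one of the words between these blocks. If it meets none, or $2^e$, or $w_j^k$ with $j\le c$, the bound follows. If it meets $w_j^k$ with $j>c$, then either it lies in one copy of $w_j$ and induction applies, or it crosses an end of a copy. Thue--Morse words of length at least $c$ stand on both sides of that end, so $|z|<2c$. This proves the claim.

Each $S_{w_j}$ is antidiagonal with determinant $1$, so $\per(\bS)=1$. On the other hand $\|S_{w_{k+1}}\|\ge2^{2m-|w_{k+1}|}$, so the right side of \eqref{Q} equals $2$. Question~1 of~\cite{Dai} therefore has a negative answer, even for transitive constraints and matrices in $\mathrm{SL}_2(\mathbb R)$.

For the same matrices, \eqref{P} also fails on the closure of the orbits of $(t_k2)^\infty$, $k\ge1$. There every other signal contains at most one letter $2$. So the only nonperiodic ergodic measure is the unique invariant measure of the Thue--Morse shift, which is the limit of the periodic ones.
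\end{example}

\begin{example}
Let $\La\subset\{0,1,2\}^{\mathbb N}$ consist of the sequences whose factors without the letter $2$ are Thue--Morse factors. It has specification with $g=1$. The scalars $S_0=S_1=1$, $S_2=0$ give $\per=0$ and $\jsr=1$. So invertibility is needed in Theorem~D(iii).
\end{example}

\begin{rem}
The closing property implies \eqref{P} for all matrices, and that in turn implies the condition on measures in Theorem~C. By Examples~\ref{dyck} and~\ref{dense}, both implications are strict. We do not obtain a combinatorial characterization of the middle statement.
\end{rem}

Theorems A and B and Proposition~\ref{anti} are proved in Section~\ref{sec2}, and Theorems C and D in Section~\ref{sec3}. Section~\ref{sec4} lists some open questions.

\section{The closing criterion}\label{sec2}

The proof passes between operators and semigroups in both directions. A cone lemma turns an ergodic measure into a semigroup that parses $\La$ and whose words all grow at nearly the same rate. Conversely, every semigroup that parses $\La$ can be detected by compact operators.

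\subsection{Tools from ergodic theory}

The first tool is a consequence of the semi-uniform subadditive ergodic theorem of Schreiber and of Sturman and Stark.

\begin{Theorem}[See {\cite[Lemma~2.5]{Dai}}]\label{max}
For every family $\bS$ there is an ergodic measure $\mu$ on $\La$ with $\lambda(\bS,\mu)=\log\jsr(\bS)$.
\end{Theorem}

Given an ergodic $\mu$ on $\La$, let $(X,T,\mu)$ be its invertible natural extension. Each $x\in X$ has a future $x^+\in\La$, and we write $A(x)$ for $A(x^+)$. We use the top part of the semi-invertible multiplicative ergodic theorem.

\begin{Theorem}[See \cite{GTQ,Mor}]\label{met}
Let $A$ be a continuous cocycle of compact operators on a separable Hilbert space, and let $\mu$ be ergodic with $\lambda=\lambda(A,\mu)>-\infty$. There are $\lambda'<\lambda$ and a strongly measurable family of nonzero bounded projections $P(x)$, with finite-dimensional ranges $E(x)$, such that for almost every $x\in X$:
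\begin{itemize}
\item $A(x)P(x)=P(Tx)A(x)$, and $A(x)$ maps $E(x)$ bijectively onto $E(Tx)$;
\item $\lim_n\frac1n\log\|(A^n(x)|_{E(x)})^{-1}\|=-\lambda$;
\item $\limsup_n\frac1n\log\|A^n(x)(I-P(x))\|\le\lambda'$.
\end{itemize}
\end{Theorem}

Since the compact operators form a separable space, $P(x)$ is also norm measurable. We shall further use Newburgh's theorem~\cite{New} that the spectral radius is norm continuous on compact operators.

\begin{Lemma}\label{stat}
If $M$ parses $\La$, there is a stationary ergodic sequence $W_1,W_2,\dots$ of random words in $M$ with $\mathbb E|W_1|<\infty$ and $W_1W_2\cdots\in\La$ almost surely.
\end{Lemma}

\begin{proof}
Consider the pairs $(y,J)$ with $y\in\La$ and $J\subset\{0,1,2,\dots\}$ such that $y_{i+1}\cdots y_j\in M$ for all $i<j$ in $J$. They form a compact shift-invariant set. By hypothesis, some orbit visits the closed and open set $D=\{0\in J\}$ with positive upper frequency. A weak limit of its empirical measures gives $D$ positive mass, and so does some ergodic component of that limit. Induce this component on $D$, and let $W_k$ be the words between successive visits. The induced system is ergodic, and $\mathbb E|W_1|<\infty$ by Kac's lemma.
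\end{proof}

\subsection{A cone lemma}

Invariant cones at return times were used by Morris~\cite{Mor} and Kalinin~\cite{Kal}. We need a single cone for all return segments, so that they can be concatenated in any order.

\begin{Lemma}\label{cone}
Let $A,\mu,\lambda$ be as in Theorem~\ref{met}, and let $\alpha,\eps>0$. There are a set $G\subset X$ of positive measure, a nonzero bounded projection $P$, and constants $\eta>0$ and $n_0$ with the following property. Suppose that $x,T^nx\in G$, that $n\ge n_0$, and that
\[
\|B_t-A(T^tx)\|\le\eta e^{-\alpha(n-t)}\qquad(0\le t<n).
\]
Then $B=B_{n-1}\cdots B_0$ maps the cone $\mathcal C=\{v:\|(I-P)v\|\le\|Pv\|\}$ into itself, and
\[
\|B\|\le e^{(\lambda+\eps)n},\qquad \|PBv\|\ge e^{(\lambda-\eps)n}\|Pv\|\quad(v\in\mathcal C).
\]
\end{Lemma}

\begin{proof}
Rescale so that $\lambda=0$, and fix $\gamma>0$ with $3\gamma<\min\{\alpha,\eps,-\lambda'\}$. The functions
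\[
K_1(x)=\sup_{l\ge0}e^{-\gamma l}\|A^l(x)\|,\qquad
K_2(x)=\sup_{l\ge0}e^{-\gamma l/2}\|(A^l(x)|_{E(x)})^{-1}\|
\]
are finite almost everywhere. Since $A$ is bounded, so are $K_1(x)/K_1(Tx)$ and $K_2(Tx)/K_2(x)$. By Birkhoff's theorem, $\frac1m\log K_j(T^{-m}x)$ therefore converges almost everywhere in the extended reals, and by Poincar\'e recurrence the limit is $0$. So for almost every $x$ there is $C\ge1$ such that, for all $0\le l\le m$,
\begin{align}
\|A^m(x)(I-P(x))\|&\le Ce^{-2\gamma m},\label{e1}\\
\|A^m(T^{-m}x)v\|&\ge C^{-1}e^{-\gamma m}\|v\|\qquad(v\in E(T^{-m}x)),\label{e2}\\
\|A^l(T^{-m}x)\|&\le Ce^{2\gamma m}.\label{e3}
\end{align}
Fix $C$ and a projection $P=P(x_0)$ such that these inequalities and $\|P(x)-P\|\le1/8$ hold on a set $G$ of positive measure.

Let $x,T^nx\in G$, and let $v\in\mathcal C$ with $\|Pv\|=1$. Then $\|v\|\le2$ and $\|P(x)v\|\ge3/4$. Put $y=A^n(x)P(x)v$. By \eqref{e2} at the point $T^nx$,
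\[
\|y\|\ge\tfrac34C^{-1}e^{-\gamma n},\qquad \|A^t(x)P(x)v\|\le Ce^{\gamma(n-t)}\|y\|\quad(0\le t\le n).
\]
By \eqref{e1}, $\|A^t(x)(I-P(x))v\|\le2Ce^{-2\gamma t}\le3C^2e^{\gamma(n-2t)}\|y\|$. Hence
\begin{equation}\label{e4}
\|A^t(x)v\|\le4C^2e^{\gamma(n-t)}\|y\|,\qquad \|A^n(x)v-y\|\le3C^2e^{-\gamma n}\|y\|.
\end{equation}

Write $B_t=A(T^tx)+D_t$ and expand $B$. Each term other than $A^n(x)$ is indexed by the times $t_1<\cdots<t_q$ at which $D_t$ is chosen. By \eqref{e3} at $T^nx$, the unperturbed product that follows $D_{t_j}$ has norm at most $Ce^{2\gamma(n-t_j)}$. Put
\[
\psi(\eta)=\prod_{m\ge1}\big(1+C\eta e^{(3\gamma-\alpha)m}\big)-1,
\]
which tends to $0$ with $\eta$. Bounding the initial product $A^{t_1}(x)$ by \eqref{e4} and by \eqref{e3}, respectively, we get
\[
\|Bv-A^n(x)v\|\le4C^2\psi(\eta)\|y\|,\qquad \|B\|\le Ce^{2\gamma n}(1+\psi(\eta)).
\]
For small $\eta$ and large $n_0$ it follows that $\|B\|\le e^{\eps n}$ and $(1+\|P\|)\|Bv-y\|\le\|y\|/8$. Since $P(T^nx)y=y$, we also have $\|(I-P)y\|\le\|y\|/8$. Therefore
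\[
\|(I-P)Bv\|\le\tfrac14\|y\|,\qquad \|PBv\|\ge\tfrac34\|y\|\ge\tfrac9{16}C^{-1}e^{-\gamma n}\ge e^{-\eps n},
\]
after increasing $n_0$ once more.
\end{proof}

The lemma remains true if $G$ is shrunk to a subset of positive measure and $n_0$ is increased. Take $x\in G$ that returns to $G$ with frequency $\mu(G)$, and cut $x^+$ at every $n_0$-th return. This gives
\begin{equation}\label{fact}
x^+=w_1w_2\cdots,\qquad |w_k|\ge n_0,\qquad |w_1\cdots w_k|/k\to n_0/\mu(G).
\end{equation}
So the semigroup $M_G$ generated by the $w_k$ parses $\La$, and Lemma~\ref{cone} applies to each of the segments $w_k$.

\subsection{Operators that detect a semigroup}

Weighted shifts were used by Guinand~\cite{Gui} to break the Berger--Wang formula for noncompact operators. Ours are indexed by all words, are compact, and can return to the empty word.

\begin{Lemma}\label{test}
Suppose that $M$ parses $\La$. There are $r>0$, a family $\bS$ of compact operators, and two sequences of families $\bS^{k,-}$ and $\bS^{k,+}$, each supported on a finite-dimensional coordinate subspace, such that:
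\begin{description}
\item[(1)] $\bS^{k,\pm}\to\bS$ in norm, $\jsr(\bS)\ge r$, and $\jsr(\bS^{k,+})\ge r$;
\item[(2)] if $M$ contains no $\La$-periodic word, then $\per(\bS)=0$;
\item[(3)] if no signal in $\La$ is a product of words from $M$ of bounded length, then $\jsr(\bS^{k,-})=0$.
\end{description}
\end{Lemma}

\begin{proof}
Take $(W_k)$ from Lemma~\ref{stat} and put $\tau=|W_1|$. Since $\mathbb E\tau<\infty$, there are positive numbers $1\ge c_0\ge c_1\ge\cdots$ tending to $0$ so slowly that $\mathbb E[\tau\log(1/c_\tau)]<\infty$. Put $b_m=(2\kappa)^{-m}$. On the Hilbert space with an orthonormal basis $(e_u)$ indexed by all words, including the empty word $\varnothing$, define
\[
S_ie_u=c_{|u|}\big(e_{ui}+b_{|u|}\mathbf 1_M(ui)\,e_\varnothing\big).
\]
The first summand is an isometry composed with a compact diagonal operator. The second is bounded and of rank at most one, since $\sum_ub_{|u|}^2<\infty$. So $S_i$ is compact.

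Let $\Pi_k$ be the orthogonal projection onto the span of the $e_u$ with $|u|<k$. Put $S_i^{k,-}=\Pi_kS_i\Pi_k$, which tends to $S_i$ in norm. Let $f_k$ be the basis vector of one word of length $k$. Define
\[
Z_ke_u=c_{k-1}b_{k-1}f_k\quad(|u|=k-1),\qquad Z_kf_k=c_k(f_k+e_\varnothing),
\]
and let $Z_k$ vanish on the other basis vectors. Then $\|Z_k\|\to0$. Put $S_i^{k,+}=S_i^{k,-}+Z_k$. All these operators have nonnegative entries, so an entry of a product is a sum of nonnegative weights of paths.

(1) Let $w\in M$ and $|w|=m$. For $\bS$, the path that starts at $\varnothing$, runs through the proper prefixes of $w$ and returns to $\varnothing$ has weight $c_0\cdots c_{m-1}b_{m-1}$. The same path serves for $\bS^{k,+}$ if $m\le k$. If $m>k$, the path that enters $f_k$ at step $k$ and waits there until the last step has weight $c_0\cdots c_{k-1}b_{k-1}c_k^{m-k}$. In all cases the $(\varnothing,\varnothing)$ entry of the product along $w$ is at least $(c_m/2\kappa)^m$. Multiplying along $W_1W_2\cdots$ and applying Birkhoff's theorem proves (1), with
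\[
\log r=-\mathbb E[\tau\log(2\kappa/c_\tau)]\big/\mathbb E\tau .
\]

(2) For $\bS^{k,-}$, every step of a path either lengthens the word or returns to $\varnothing$. The letters read between two successive visits to $\varnothing$ form a word of $M$ of length at most $k$. Hence, if $S_w^{k,-}$ has a nonzero diagonal entry, some cyclic permutation of $w$ lies in $M$. Powers and cyclic permutations of a $\La$-periodic word $w$ are $\La$-periodic. So, under the hypothesis, all powers of $S_w^{k,-}$ have trace zero, and $S_w^{k,-}$ is nilpotent. Newburgh's theorem gives $\rho(S_w)=0$.

(3) If $S_w^{k,-}\ne0$ and $|w|>2k$, then by the same description of paths, $w$ has a factor of length at least $|w|-2k$ that is a product of words of $M$ of length at most $k$. If this happened for arbitrarily long admissible $w$, K\"onig's lemma would give an infinite product of such words all of whose prefixes are admissible. It would lie in $\La$, contrary to the hypothesis.
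\end{proof}

\subsection{Proofs of Theorems A and B}

\begin{proof}[\textbf{Proof of Theorem A}]
(a)$\Rightarrow$(d). Let $c,\alpha$ be H\"older constants of $A$. Fix $\eps>0$ and a finite set of test words. Apply Lemma~\ref{cone}, and choose $\ell$ at least as large as the lengths of the test words, with $ce^{-\alpha\ell}\le\eta$. Shrink $G$ and increase $n_0$ so that:
\begin{itemize}
\item the futures of all points of $G$ begin with the same word of length $\ell$;
\item $n_0\ge\max\{\ell,\ell/\eps\}$;
\item for $x\in G$ and $n\ge n_0$, the frequency of each test word in the first $n$ letters of $x^+$ is within $\eps$ of its $\mu$-measure.
\end{itemize}
Form $M_G$ as in \eqref{fact}. By (a), some word $w=w_{k_1}\cdots w_{k_q}$ is $\La$-periodic. Let $\nu$ be the invariant measure on the orbit of $p=w^\infty$.

From the beginning of any of its blocks $w_{k_j}$, the signal $p$ agrees with the corresponding shift of $x^+$ for $|w_{k_j}|+\ell$ letters. So the operators along this block of $p$ satisfy the hypothesis of Lemma~\ref{cone}. Consequently $A^{|w|}(p)$ preserves $\mathcal C$, multiplies $\|Pv\|$ there by at least $e^{(\lambda-\eps)|w|}$, and has norm at most $e^{(\lambda+\eps)|w|}$. Iterating gives $|\lambda(A,\nu)-\lambda|\le\eps$. The $\nu$-measure of each test word is within $2\eps$ of its $\mu$-measure. This proves (d).

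(d)$\Rightarrow$(b). There is nothing to prove if $\jsr(\bS)=0$. Otherwise apply (d) to the measure of Theorem~\ref{max}.

(b)$\Rightarrow$(c). Let $Q_k$ be the orthogonal projection onto the first $2\kappa k$ coordinates of $\ell^2$. The families satisfying
\[
\|S_i-Q_kS_iQ_k\|\le2a_{k+1}\qquad(i\in\I,\ k\ge0)
\]
form a norm-compact set $\mathcal K$ of families of compact operators. Given matrices as in (c), list the first left and right singular vectors of all the $S_i$, then the second ones, and so on. Apply the Gram--Schmidt process to this list. In the resulting basis, and after padding with zeros, the family belongs to $\mathcal K$. Neither operation changes $\jsr$ or $\rho_N$.

The function $\jsr-\rho_N$ is upper semicontinuous, so the sets $\{\jsr-\rho_N\ge\eps\}\cap\mathcal K$ are compact. They decrease with $N$, and by (b) their intersection is empty. Hence one of them is empty.

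(c)$\Rightarrow$(a). Suppose that $M$ parses $\La$ and contains no $\La$-periodic word. Lemma~\ref{test} gives $\per(\bS)=0<r\le\jsr(\bS)$, which is the last assertion of the theorem. The matrix families $\bS^{k,+}$ converge in norm to $\bS$, so $\sup_{i,k}\sigma_j(S_i^{k,+})\to0$ as $j\to\infty$. For each fixed $N$ we have $\rho_N(\bS^{k,+})\to\rho_N(\bS)=0$, while $\jsr(\bS^{k,+})\ge r$. So (c) fails with $\eps=r/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem B}]
If the bounded factorization property fails, parts (1) and (3) of Lemma~\ref{test} show that $\jsr$ is discontinuous at $\bS$.

Suppose that it holds. We need only prove lower semicontinuity at a family with $\lambda=\log\jsr(\bS)>-\infty$. Apply Lemma~\ref{cone}, with $\alpha=1$, to the measure of Theorem~\ref{max}. Since $M_G$ parses $\La$, some $y\in\La$ is a product of generators $w_k$ whose lengths are at most some $n_1$. If $\|S_i'-S_i\|\le\eta e^{-n_1}$ for all $i$, the lemma applies to the product $S'_{w_k}$ along each of these generators. Following a nonzero vector of $\mathcal C$ along $y$ gives $\jsr(\bS')\ge e^{\lambda-\eps}$.
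\end{proof}

Theorem A also yields the conclusion of Kalinin's approximation theorem for the whole spectrum.

\begin{cor}
Let $\La$ have the closing property, let $A\colon\La\to\mathrm{GL}_d(\mathbb C)$ be H\"older, and let $\mu$ be ergodic. Then $\mu$ is a weak limit of periodic measures whose $d$ Lyapunov exponents converge to those of $\mu$.
\end{cor}

\begin{proof}
Apply (d) to $\bigotimes_{j=1}^d\wedge^jA$. Then $\sum_j\lambda(\wedge^jA,\nu_k)\to\sum_j\lambda(\wedge^jA,\mu)$. Each summand is finite and upper semicontinuous in the measure, so each converges. The $j$-th summand is the sum of the $j$ largest exponents.
\end{proof}

\subsection{Verifying the closing property}

\begin{proof}[\textbf{Proof of Proposition~\ref{anti}}]
Let $M$ parse $\La$, take $(W_k)$ from Lemma~\ref{stat}, and put $y_k=W_kW_{k+1}\cdots\in\La$. The numbers
\[
h_k=\sum_{u\in\Pre(y_k)}(2\kappa)^{-|u|}
\]
form a bounded stationary ergodic sequence. Almost surely, every $k$ is followed by some $l>k$ with $h_l\le h_k$. This follows from ergodicity when $h_k$ exceeds the essential infimum, and from recurrence when that infimum is an atom. So $(h_k)$ has an infinite nonincreasing subsequence.

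By hypothesis, two indices $k<l$ of this subsequence give comparable sets. Strict inclusion strictly increases the sum, so $\Pre(y_l)\subset\Pre(y_k)$. Let $w=W_k\cdots W_{l-1}\in M$, so that $y_k=wy_l$. If $w^j\in\Pre(y_l)$, then $w^j\in\Pre(y_k)$, which means that $w^{j+1}\in\Pre(y_l)$. Starting from $j=0$ we find that $w^jy_l\in\La$ for all $j$. Hence $w^\infty\in\La$.
\end{proof}

\section{Periodic criteria in finite dimension}\label{sec3}

Throughout this section the $S_i$ are $d\times d$ matrices.

\subsection{The perturbed formula}

\begin{proof}[\textbf{Proof of Theorem C}]
Cutting perturbed products into blocks of a fixed large length shows that $\lim_{\delta\to0}\per^\delta\le\jsr$ for every constraint.

Assume that ergodic measures are limits of periodic ones. Fix $\delta>0$ and $m\ge1$, and define the continuous function
\[
f_m(x)=\log\max\{\|S_{x_1\cdots x_m}\|,\delta^m\}.
\]
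Let $\nu$ be a periodic measure, represented by a $\La$-periodic word of length $n=q(m+1)$. Averaging over cyclic permutations, we find one of the form $i_1v_1\cdots i_qv_q$, with letters $i_k$ and $|v_k|=m$, for which $\sum_kf_m(v_k)\ge q\int f_m\,d\nu$.

For any matrix $S$ and vector $v$, some $E$ with $\|E\|\le\delta$ gives $\|(S+E)v\|\ge\delta\|v\|$. So along each $v_k$ there is a $\delta$-perturbed product $B_k$ with $\log\|B_k\|\ge f_m(v_k)$. Choose unit vectors with $B_k\xi_k=\|B_k\|\zeta_k$, and put $\zeta_0=\zeta_q$. Replace $S_{i_k}$ by $S_{i_k}+z\delta\,\xi_k\zeta_{k-1}^*$. The trace of the whole product is a polynomial in $z$ whose coefficient of $z^q$ is $\delta^q\prod_k\|B_k\|$. For some $|z|=1$ the modulus of the trace is at least this number. Hence
\[
\log\per^\delta(\bS)\ge\frac{\int f_m\,d\nu+\log\delta}{m+1}-\frac{\log d}{n}.
\]
Let $n\to\infty$ by taking powers of the word. Then let $\nu$ tend to the measure $\mu$ of Theorem~\ref{max}, for which $\int f_m\,d\mu\ge m\log\jsr(\bS)$. Finally let $m\to\infty$. We obtain $\per^\delta(\bS)\ge\jsr(\bS)$.

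Conversely, suppose that an ergodic $\mu$ is not a limit of periodic measures. If there are no periodic measures, take $S_i=1$. Otherwise, since $\mu$ is an extreme invariant measure, Milman's theorem shows that it is not in their closed convex hull. By the Hahn--Banach theorem there is a real function $f$ of the first $m\ge2$ letters with
\[
\int f\,d\mu>s:=\sup_{\nu\text{ periodic}}\int f\,d\nu .
\]
On the space with basis $(e_u)_{u\in\I^{m-1}}$, put $S_ie_u=e^{f(ui)}e_{u'}$, where $u'$ consists of the last $m-1$ letters of $ui$. There is a constant $C$ such that
\[
\Big|\log\|S_{x_1\cdots x_n}\|-\sum_{t<n}f(\theta^tx)\Big|\le C\qquad(x\in\La,\ n\ge1).
\]
Thus $\log\jsr(\bS)\ge\int f\,d\mu$. For fixed $n$ and small $\delta$, the upper bound holds for $\delta$-perturbed products of length $n$, with $C+1$ in place of $C$. This gives $\log\per^\delta(\bS)\le s+(C+1)/n$. So $\lim_{\delta\to0}\per^\delta(\bS)\le e^s<\jsr(\bS)$.
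\end{proof}

\subsection{Pumping and context-free constraints}

Finite dimension enters here through an inequality of Oreg\'on-Reyes.

\begin{Theorem}[See \cite{OR}]\label{or}
For each $d$ there are $N\ge1$, $0<\vartheta<1$ and $C_0>1$ such that all nonzero $d\times d$ complex matrices $B_1,\dots,B_N$ satisfy
\[
\|B_N\cdots B_1\|\le C_0\prod_{j=1}^N\|B_j\|\ \max_{k\le l}\left(\frac{\rho(B_l\cdots B_k)}{\|B_k\|\cdots\|B_l\|}\right)^{\vartheta}.
\]
\end{Theorem}

\begin{Lemma}\label{pump}
Let $F$ be an infinite language closed under taking nonempty factors, and let $\mathcal P$ pump $F$. Then
\[
\inf_n\ \max_{w\in F,\,|w|=n}\|S_w\|^{1/n}\le\sup_{u\in\mathcal P}\rho(S_u)^{1/|u|}.
\]
\end{Lemma}

\begin{proof}
If not, rescale so that the left side is $1$ and the right side is at most some $\gamma\in(0,1)$. Take $N$ from Theorem~\ref{or}, and the corresponding $\delta$ from the definition of pumping. Choose $\eps>0$ with $(N+2)\eps<\vartheta\delta\log(1/\gamma)$. By submultiplicativity there is $C\ge1$ with $\|S_v\|\le Ce^{\eps|v|}$ for $v\in F$.

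For large $n$, pick $w\in F$ with $|w|=n$ and $\|S_w\|\ge1$, and a factor $u_1\cdots u_N$ given by pumping. The matrices $S_{u_k}$ are nonzero, and $\rho(S_{u_k\cdots u_l})\le\gamma^{\delta n}$ for $k\le l$. So Theorem~\ref{or} gives
\[
1\le(Ce^{\eps n})^2\|S_{u_N}\cdots S_{u_1}\|\le C_0(Ce^{\eps n})^{N+2}\gamma^{\vartheta\delta n}.
\]
The right side tends to $0$, a contradiction.
\end{proof}

Consider a grammar in Chomsky normal form without useless nonterminals. Call a nonempty word $u$ a \emph{pump} if $Y\Rightarrow^*uYv$ or $Y\Rightarrow^*vYu$ for some nonterminal $Y$ and word $v$. Repeated patterns in trees were used in a similar way by Bui~\cite{Bui} for bilinear systems with nonnegative coefficients.

\begin{Lemma}\label{cf}
The set of pumps of such a grammar pumps the language it generates.
\end{Lemma}

\begin{proof}
Let there be $h$ nonterminals, and put $R=2Nh$. Take a derivation tree of a word $w$ of length $n\ge4^R$. The size of a node is the length of the word derived from it. Descend from the root, always to a child of larger or equal size, so that each step at most halves the size.

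For $k=1,\dots,R$, select the first node of size at most $4^{-k}n$. Its size exceeds $4^{-k}n/2$, so the sizes of any two selected nodes differ by at least $4^{-R}n$. Some $2N$ of them carry the same nonterminal $Y$. They give nested derivations
\[
Y\Rightarrow^*u_j'Yv_j',\qquad |u_j'|+|v_j'|\ge4^{-R}n\qquad(1\le j\le2N-1).
\]
Both $u_1'\cdots u_{2N-1}'$ and $v_{2N-1}'\cdots v_1'$ are factors of $w$. In one of them, at least $N$ pieces have length at least $4^{-R}n/2$. Group its pieces into $N$ consecutive blocks, each containing a long piece. Composing the derivations shows that every product of consecutive blocks is a pump.
\end{proof}

\subsection{Proof of Theorem D}

\begin{proof}[\textbf{Proof of Theorem D}]
(i) Apply Lemma~\ref{pump} to the admissible words and the $\La$-periodic words.

(ii) The set $F$ of nonempty factors of words in $L$ is context-free, and a grammar for it of the above kind can be computed from one for $L$. If $u$ is a pump, then all powers of $u$ lie in $F$, so $u$ is $\La$-periodic. Lemmas~\ref{pump} and~\ref{cf} give
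\[
\sup_{u\text{ a pump}}\rho(S_u)^{1/|u|}\le\per(\bS)\le\jsr(\bS)\le\inf_n\max_{w\in F,\,|w|=n}\|S_w\|^{1/n}\le\sup_{u\text{ a pump}}\rho(S_u)^{1/|u|}.
\]
So equality holds throughout. Pumps can be enumerated, and membership in $F$ is decidable. We therefore have computable lower and upper bounds converging to $\jsr(\bS)$. The algorithm stops when they are close enough.

(iii) We first recall Bertrand's construction of a synchronizing word~\cite{Ber}. Choose nonempty admissible $u,v$ for which the set $\{c:|c|\le g,\ ucv\text{ admissible}\}$ has least cardinality. Take $c$ in it and put $s=ucv$. Extending $u$ admissibly to the left or $v$ to the right cannot change this set. Hence $asb$ is admissible whenever $as$ and $sb$ are. It follows that $M=\{sa: sas\text{ admissible}\}$ is a semigroup of $\La$-periodic words.

Suppose that \eqref{P} fails, and rescale so that $\per(\bS)\le1<\jsr(\bS)$. Let $0=V_0\subset\cdots\subset V_r=\mathbb C^d$ be a composition series for the semigroup $\{S_w:w\in M\}$. On each $V_k/V_{k-1}$ it induces an irreducible semigroup $\Gamma$ with bounded traces. By Burnside's theorem, $\Gamma$ contains a basis $(\gamma_j)$ of the full matrix algebra. The numbers $\operatorname{tr}(\gamma\gamma_j)$, $\gamma\in\Gamma$, are bounded, so $\Gamma$ is bounded.

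Apply Theorem~\ref{met} to $A(x)=S_{x_1}$ and the measure of Theorem~\ref{max}, for which $\lambda>0$. Take a typical point $x$. By recurrence, $\|P(T^nx)\|$ is bounded along an infinite set of $n$. By specification, after passing to an infinite subset there are fixed words $a,b$ with $sa\,x_1\cdots x_n\,b\in M$ for all these $n$. Put $U_k=S_{sa}V_k$ and $U_k'=S_b^{-1}V_k$. Then $A^n(x)U_k=U_k'$, and the induced maps $U_k/U_{k-1}\to U_k'/U_{k-1}'$ are bounded uniformly in these $n$.

Let $k$ be least such that $U_k$ contains a vector $\xi$ with $P(x)\xi\ne0$. Then $P(T^nx)$ vanishes on $A^n(x)U_{k-1}=U_{k-1}'$. Hence, along our set of $n$,
\[
\operatorname{dist}\big(A^n(x)\xi,\,U_{k-1}'\big)\ge\frac{\|A^n(x)P(x)\xi\|}{\|P(T^nx)\|}\longrightarrow\infty .
\]
This contradicts the boundedness of the induced maps.
\end{proof}

\section{Concluding remarks and further questions}\label{sec4}

Over a finite alphabet, the periodic formula now has an exact criterion in three settings: for compact operators, for matrices uniformly in the sense of Theorem~A(c), and for matrices subject to small perturbations. For unperturbed matrices without uniformity, we have several sufficient conditions and one necessary condition.

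\begin{que}
Is there a combinatorial description of the constraints on which \eqref{P} holds for all families of matrices?
\end{que}

Example~\ref{dense} depends on $S_2$ exchanging the two axes exactly. Theorem~C removes such coincidences, but it uses perturbations that vary with time.

\begin{que}
Suppose that every ergodic measure on $\La$ is a limit of periodic measures. Does \eqref{P} hold for Lebesgue almost every family of $d\times d$ matrices?
\end{que}

Finally, sofic shifts have the closing property and the Dyck shift does not.

\begin{que}
Which context-free constraints have the closing property?
\end{que}

\end{document}
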